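\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\lead}{\operatorname{lead}}

\title{A Poly-Log Competitive Ratio for Online Multi-Object\\ Transaction Scheduling, Independent of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual-flow model of distributed transactions, a transaction and all the shared objects it uses travel to a common node, and the goal is to minimize the total communication cost. Known schedulers for this model see the whole batch in advance and work on trees or on networks of constant doubling dimension. Their guarantees grow linearly with the number $k$ of objects per transaction.

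We study the online problem. Transactions on $m$ objects of equal size arrive one at a time, and both the scheduler and the offline optimum execute them in arrival order. We prove that every network has a randomized scheduler that is $O(\log^{14} m)$-competitive against an oblivious adversary. The ratio does not depend on the size, diameter or geometry of the network, on $k$, or on the relative cost of moving objects and transactions. When objects are sufficiently heavy, the ratio must be $\Omega(\log m)$ for randomized schedulers and $\Omega(m)$ for deterministic ones, even on two nodes with $k=2$. The scheduler is centralized, and we do not bound its running time.
\end{abstract}

\section{Introduction}
A distributed transaction can execute only when it has access to all of its shared objects. In the data-flow model the objects travel to the transaction~\cite{HS07}. This is wasteful when objects are much larger than transactions. The \emph{dual-flow} model of Busch \emph{et al.}~\cite{B23} lets both travel. An object costs $\alpha$ per unit distance, a transaction costs $\beta<\alpha$, and the scheduler chooses where they meet.

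Busch \emph{et al.}~\cite{B23} gave an $O(k)$ approximation on trees, where $k$ bounds the number of objects per transaction. Adhikari, Busch and Poudel~\cite{ABP25} considered $n$-node networks of constant doubling dimension and diameter $D$. They state approximation ratios $O(k\log n\log D)$ and $O(k\log D)$, and they ask about arbitrary graphs. Both papers schedule a batch that is known in advance.

In this paper transactions arrive online, in an arbitrary graph. With one object this is essentially page migration, which has a constant competitive ratio on every network~\cite{W94}. The difficulty comes from having many objects. Each meeting decides where several objects will be when later transactions need them. So the scheduler has to learn which objects belong together while those groups keep changing. We ask whether the ratio can still be independent of the network, and whether it can be small in the number $m$ of objects. The answer to both questions is yes.

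\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Setting & Network & Ratio\\
\midrule
Busch \emph{et al.}~\cite{B23} & batch & tree & $O(k)$\\
Adhikari \emph{et al.}~\cite{ABP25} & batch & constant doubling dimension & $O(k\log D)$\\
\midrule
Page migration~\cite{W94} & online, $m=1$ & any & $O(1)$\\
Always move the objects & online & any & $O(k\alpha/\beta)$\\
Metrical task systems~\cite{BCLL21} & online & any & $O(m^2\log^2 n)$\\
\textbf{This paper} & online & any & $O(\log^{14}m)$\\
\bottomrule
\end{tabular}
\caption{Communication cost in the dual-flow model. A batch may be reordered, while the online rows keep the arrival order, so the two groups have different benchmarks.}
\label{tab}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab} compares our result with earlier work. Throughout, objects have equal size, transactions execute in arrival order, and the adversary is oblivious.
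\begin{itemize}
\item For every network and all $\alpha,\beta>0$, there is a randomized online scheduler with competitive ratio $O(\log^{14}m)$ and no additive constant (Theorem~\ref{thm:main}). The polylogarithmic factor multiplies only the offline cost of moving objects. The offline cost of moving transactions is multiplied by a constant.
\item On two nodes with $k=2$, any randomized ratio that holds for all $\alpha/\beta$ is $\Omega(\log m)$. The deterministic ratio is $\Omega(m)$ once $\alpha\ge m\beta$ (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the worst-case randomized ratio is $(\log m)^{\Theta(1)}$. We have not optimized the exponent. The upper bound is an existence result for a centralized scheduler, and it does not count computation or control messages.

\paragraph{Techniques.}
By the minimax theorem we may assume that the input comes from a known distribution. The scheduler can then forecast where an optimal schedule keeps the objects. Two obstacles remain.

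First, the forecast fluctuates as information arrives, so it is too expensive to follow. Following it lazily, one object at a time, separates objects that have to meet. We instead maintain a Euclidean embedding of the objects whose error is a sum of smooth bumps. The error then nearly agrees on any two objects that meet. The main step is a potential that is concave in the forecast, so that fluctuations cost nothing in expectation.

Second, a fixed hierarchy of partitions of the network loses a factor that depends on $n$ or $D$. We therefore partition the \emph{objects}, once for each distance scale, and the parts are not tied to any location. A unit of offline movement disturbs these partitions by a polylogarithmic amount in total over all scales. Locations enter only at the end, when each group follows a randomly chosen member.

\paragraph{Applications.}
In the fog-cloud setting of~\cite{ABP25}, devices issue transactions continuously and the fog layer has an irregular topology. Our bound says that neither its size nor its shape increases the price of not knowing the future. The fixed execution order matches systems in which a sequencer orders transactions before they run~\cite{Calvin}.

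\paragraph{Paper Organization.}
Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:pre} gives the model and two tools. Section~\ref{sec:aware} builds a scheduler for a known input distribution. Section~\ref{sec:online} removes that assumption and proves the lower bounds. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}
Online work on distributed transactional memory includes directories for locating objects~\cite{HS07,SB14}, dynamic scheduling~\cite{BHPS22}, and scheduling in a prescribed order~\cite{PRS21}. These papers use the data-flow model, where the execution node is given. In our problem that node is the decision.

The problem is a metrical task system~\cite{BLS92} with $n^m$ states, so~\cite{BCLL21} gives ratio $O(m^2\log^2 n)$. In a normed space the meeting constraints are convex, but the ratio for chasing general convex bodies is polynomial in the dimension~\cite{FL93,S20}. The logarithmic ratio for positive bodies~\cite{BBLS23} allows constraints to be slightly violated. Dependence on the metric is a familiar obstacle for the $k$-server problem, where embeddings that evolve with the requests were used to reduce it~\cite{BCLLM18}. Our partitions are in that spirit. Passing to a known distribution is Yao's principle~\cite{Y77}; see~\cite{KMPS26} for recent online algorithms designed from posteriors.

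Several of our tools come from earlier work. The kernels are an unbalanced form of Sinkhorn scaling~\cite{Si64,CPSV18}. Products of consecutive kernels appear in $\ell_1$ oblivious routing~\cite{RGHZL22}. We merge near ties by convex clustering~\cite{HJBV11} and round by correlated sampling~\cite{Br97,KT02}. Choosing a random center at the scale of a point's uncertainty follows the rounding for $0$-extension~\cite{CKR05}. Telescoping ball sizes over scales follows~\cite{FRT04}, and our radii use the variational formula for quantiles in~\cite{RU00}. The lower bounds use a hitting game on a path, as in~\cite{RSZ23}, and a theorem of Bubeck, Coester and Rabani~\cite{BCR23}.

The closest works are~\cite{B23,ABP25}. We keep their cost model. Their algorithms choose the order of a batch, and~\cite{ABP25} also gives a distributed implementation. We address neither of these features.

\section{Technical Preliminaries and Model}\label{sec:pre}
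The network is a finite connected undirected weighted graph with node set $V$ and shortest-path distance $d$. Distinct nodes are at distance between $1$ and $D$. There is a set $\cO$ of $m\ge2$ objects with an arbitrary initial placement $X_0\in V^{\cO}$. Transaction $T_t=(\nu_t,S_t)$ has a home node $\nu_t$ and uses the objects $S_t\subseteq\cO$.

A \emph{schedule} is a sequence $X_1,X_2,\ldots\in V^\cO$ in which $X_t$ places all of $S_t$ at one node, written $X_t(S_t)$. Its cost is $C(X)=C_{\rm obj}(X)+C_{\rm tx}(X)$, where
\[
C_{\rm obj}(X)=\alpha\sum_t\sum_{u\in\cO}d(X_{t-1}(u),X_t(u)),\qquad
C_{\rm tx}(X)=\beta\sum_t d(\nu_t,X_t(S_t)).
\]
We allow $S_t=\emptyset$, which imposes nothing and contributes nothing to $C_{\rm tx}$. An online scheduler chooses $X_t$ after seeing $T_1,\dots,T_t$. It is \emph{$c$-competitive} if $\E\,C\le c\,C^*$ on every fixed sequence, where $C^*$ is the least cost of a schedule.

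Put $L=\lceil10\log_2m\rceil$, so $L\ge10$ and $m\le2^{L/10}$. The symbol $\lesssim$ hides an absolute constant, and $|\cdot|$ is the Euclidean norm. The letters $u,v,c$ denote objects. Let $\cS$ be the space of symmetric $\cO\times\cO$ matrices with zero diagonal. A \emph{semimetric} is a nonnegative element of $\cS$ that satisfies the triangle inequality. We measure changes of distances by the norm
\[
\dn{\kappa}=\min\Big\{\sum_u\mu_u:\ \mu\ge0,\ |\kappa(u,v)|\le\mu_u+\mu_v\text{ for all }u,v\Big\}.
\]

\subsection{Balanced Kernels}
We need soft neighborhoods in which no object is used too heavily. For $\kappa\in\cS$, let $b\in\R^\cO$ minimize
\[
G(\kappa,b)=\tfrac12\sum_{u,c}e^{b_u+b_c-\kappa(u,c)}+L\sum_ue^{-b_u/L}.
\]
In $b$, this function is coercive and has a positive definite Hessian. Hence $b$ is unique and smooth in $\kappa$. Define
\[
P(u,c)=e^{b_u+b_c-\kappa(u,c)},\qquad Q(u,c)=e^{b_u/L}P(u,c),\qquad H(\kappa)=-2G(\kappa,b).
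\]
We write $Q[\kappa]$ to show the dependence on $\kappa$, and $Q(u)$ for a row. Dots denote derivatives at $s=0$ along a line $\kappa+s\dot\kappa$. Put $h=\dot Q/Q$ and $\sigma(u)^2=\sum_cQ(u,c)h(u,c)^2$.

\begin{lemma}\label{lem:ker}
Let $\kappa\in\cS$ be nonnegative.
\begin{enumerate}
\item[(a)] The rows of $Q$ sum to $1$. The matrix $P$ is symmetric with row sums in $[1,2]$, and $Q\le P\le\min(2Q,e^{-\kappa})$. In particular, the columns of $Q$ sum to at most $2$.
\item[(b)] If $|\kappa(u,c)-\kappa(v,c)|\le y$ for all $c$, then $Q(v,c)\ge e^{-2y}Q(u,c)$ for all $c$. Hence $|Q(u,c)-Q(v,c)|\le2y$ and $\|Q(u)-Q(v)\|_1\le4y$.
\item[(c)] We have $\sum Q|\dot\kappa|\le3\dn{\dot\kappa}$ and
\[
\sum|\dot Q|\lesssim L\sum Q|\dot\kappa|,\quad
\sum\big(Q|\dot h|+|\ddot Q|\big)\lesssim L\sum_u\sigma(u)^2,\quad
|\dot H|\lesssim\dn{\dot\kappa},\quad
\ddot H\le-\sum_u\sigma(u)^2 .
\]
\item[(d)] If $B=\max|\dot\kappa|$, then $|h|\lesssim mLB$ and $|\dot h|\lesssim m^3L^3B^2$.
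\end{enumerate}
\end{lemma}
\begin{proof}
Optimality gives $s_u:=\sum_cP(u,c)=e^{-b_u/L}$. Since $e^{2b_u}\le s_u$, we have $b_u\le0$. Then $1\le s_u\le me^{b_u}$, so $b_u\ge-\ln m$ and $s_u\le m^{1/L}\le2$. This proves (a) and the first claim of (c). Part (b) holds because $Q(u,c)$ is proportional in $c$ to $e^{b_c-\kappa(u,c)}$.

Suppose that $(1+1/L)\psi_u+\sum_cQ(u,c)\psi_c=\zeta_u$ for all $u$. Multiply by $s_u$, take absolute values and sum over $u$. By the symmetry of $P$ we get $\frac1L\sum s_u|\psi_u|\le\sum s_u|\zeta_u|$, so $\|\psi\|_1\le2L\|\zeta\|_1$. Now
\begin{equation}\label{eq:h}
h(u,c)=-\dot\kappa(u,c)+(1+\tfrac1L)\dot b_u+\dot b_c,\qquad
\dot h(u,c)=(1+\tfrac1L)\ddot b_u+\ddot b_c .
\end{equation}
The rows of $\dot Q=Qh$ and $\ddot Q=Q(h^2+\dot h)$ sum to zero. Therefore $\|\dot b\|_1\le2L\sum Q|\dot\kappa|$ and $\|\ddot b\|_1\le2L\sum\sigma(u)^2$. These give (d) and the first two displayed bounds.

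Finally, $\nabla_bG=0$ gives $\dot H=\sum P\dot\kappa$ and
\[
-\ddot H=\sum P\,(\dot b_u+\dot b_c-\dot\kappa)^2+\tfrac2L\sum s_u\dot b_u^2\ \ge\ \sum Q\,(h-\dot b_u/L)^2\ \ge\ \sum\sigma(u)^2 .
\]
The last step holds because $h(u,\cdot)$ has mean zero under $Q(u)$.
\end{proof}

\subsection{Merging Near Ties}
Let $\tau=1/(4m^2)$. For $y\in\R^\cO$, let $\prox(y)$ be the vector $Y$ that minimizes $\frac12|Y-y|^2+\tau\sum_{\{u,v\}}|Y_u-Y_v|$.

\begin{lemma}\label{lem:prox}
The map $\prox$ changes each coordinate by at most $m\tau$ and is $1$-Lipschitz in $\ell_1$. If $|y_u-y_v|\le2\tau$, then $\prox(y)_u=\prox(y)_v$.
\end{lemma}
\begin{proof}
Optimality gives $y_u=Y_u+\tau\sum_{c\ne u}s_{uc}$, where $s_{uc}=-s_{cu}$ is a subgradient of the absolute value at $Y_u-Y_c$. This proves the first claim. If $Y_u>Y_v$, then $s_{uv}=1$ and $s_{uc}\ge s_{vc}$ for every other $c$. So $y_u-y_v>2\tau$, which proves the last claim.

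Let $Y'=\prox(y')$ and $S=\{u:Y_u>Y'_u\}$. For $u\in S$ and $c\notin S$ we have $s_{uc}\ge s'_{uc}$. Summing the optimality conditions over $S$ gives $\sum_S(Y_u-Y'_u)\le\sum_S(y_u-y'_u)$. Adding the symmetric inequality on $\{u:Y_u<Y'_u\}$ proves the Lipschitz bound.
\end{proof}

\section{Distribution-Aware Scheduling}\label{sec:aware}
In this section $T_1,\dots,T_N$ is drawn from a known distribution, with arbitrary correlations. We write $\E_t$ and $\Pr_t$ for conditioning on $T_1,\dots,T_t$. We first maintain a partition of the objects at one distance scale, and then combine all scales.

\subsection{Single Scale}
Let $R=2^{11}L^2$, and let $\cD$ be the convex set of semimetrics bounded by $200R$. We are given random elements $\rho_0,\dots,\rho_N$ of $\cD$. They may depend on the whole input, except that $\rho_0$ is fixed. At time $t$ the scheduler knows the \emph{forecast} $\delta_t=\E_t\rho_t$. Put
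\[
M=\sum_t\E\dn{\rho_t-\rho_{t-1}}.
\]
We want to label the objects so that pairs at forecast distance $0$ share a label and pairs at forecast distance at least $R$ do not. The number of label changes should be bounded in terms of $M$.

For $\delta\in\cS$, let $\eta_i=2^{-i}$ and $Q_i=Q[\delta/\eta_i]$ for $0\le i\le L$. Let $Q_{L+1}$ be the identity matrix. Let every row of $Q_{-1}$ be the point mass at a new symbol $\bot$. We also use the coarser kernel $Q_*=Q[\delta/(2^{10}L)]$. The algorithm stores a unit vector $y_c\in\R^m$ for each object. It is an old value of $\sqrt{Q_*(c)}$, where roots and squares of vectors are taken entrywise. The \emph{target} of object $u$ is
\[
x_u=40\sum_cQ_0(u,c)\,y_c .
\]

The algorithm follows the target with vectors $z_u\in\R^m$, measured by $\|z\|=\sum_u|z_u|$. We express the error $z-x$ as a sum of bumps. A \emph{link} is a triple $e=(i,c,c')$ with $-1\le i\le L$, where $c'\in\cO$, and $c=\bot$ if $i=-1$ and $c\in\cO$ otherwise. Define
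\[
\eta_e=\eta_i,\qquad \varphi_e(u)=Q_i(u,c)Q_{i+1}(u,c'),\qquad W_e=\sum_u\varphi_e(u)>0 .
\]
For vectors $g_e,\psi_u\in\R^m$, put $(Ag)_u=\sum_e\varphi_e(u)g_e$ and $\nabla_e\psi=\psi_{c'}-\psi_c$, with $\psi_\bot=0$. The sum over $i$ telescopes, so
\begin{equation}\label{eq:tel}
A\nabla\psi=\psi .
\end{equation}
The energy of an error $w$ is
\[
J(w,\delta)=\min\Big\{\sum_e\frac{W_e|g_e|^2}{2\eta_e}:\ Ag=w\Big\}.
\]
By~\eqref{eq:tel}, $A$ is onto. So $J$ is a positive definite quadratic form in $w$ that depends smoothly on $\delta$.

Finally, let $p_{ij}(u,c,v)=Q_i(u,c)Q_j(u,v)$ and $\Delta(u,c,v)=\delta(u,c)-\delta(v,c)$. Define
\begin{align*}
\Theta(\delta)&=\sum_{0\le i<j\le L}\ \sum_{u,c,v}\frac{p_{ij}\,\Delta^2}{\eta_j},\\
\Psi(\delta)&=C_2L^5\sum_{i=0}^L\eta_iH(\delta/\eta_i)-C_1L\,\Theta(\delta)-\frac{C_2}{m}\sum_{u,v}\delta(u,v)^2,\\
\Phi_y(z,\delta)&=J(z-x,\delta)+\Psi(\delta).
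\end{align*}
The absolute constants $C_1,C_2$ are fixed below. The term $\Psi$ is used only in the analysis.

\begin{algorithm}[t]
\caption{\textsc{Track\_SingleScale}}\label{alg:one}
Sample, once, independent uniform pairs $(c_1,\theta_1),(c_2,\theta_2),\ldots$ from $\cO\times[0,1]$\;
With $\delta=\delta_0$, set $y_c\gets\sqrt{Q_*(c)}$ for all $c$, and set $z\gets x$\;
\For{$t=0,1,\dots,N$, with $\delta=\delta_t$}{
\lForEach{$c$ with $\|y_c^2-Q_*(c)\|_1>1/128$}{reset $y_c\gets\sqrt{Q_*(c)}$}
$z\gets\arg\min_{z'}\ J(z'-x,\delta)+\|z'-z\|$\;
$Q^z\gets Q[\kappa]$, where $\kappa(u,v)=L|z_u-z_v|$\;
Apply $\prox$ to each column of $Q^z$ to get $Y$, and set $\omega\gets(Y-\frac1{2m})_+$\;
Give each $u$ the label $c_i$, for the least $i$ with $\theta_i<\omega(u,c_i)$\;
}
\end{algorithm}

\paragraph{Analysis.}
We first isolate the reason that lazy minimization is cheap. Let $\Phi(z,\delta)$ be smooth, where $\delta\in\cS$ and $z$ ranges over an open convex subset of a finite-dimensional normed space. Put
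\[
U(z,\delta)=\min_{z'}\ \Phi(z',\delta)+\|z'-z\|.
\]
We assume that this minimum is attained and that $U$ is continuous in $\delta$. Call $(z,\delta)$ \emph{balanced} if the gradient of $\Phi$ in $z$ has dual norm at most $1$. Every minimizer $z'$ above gives a balanced pair $(z',\delta)$.

\begin{definition}
The potential $\Phi$ is \emph{$K$-admissible} if $\ddot\Phi\le0$ and $|\dot\Phi|\le K\dn{\dot\delta}$ at every balanced pair with $\delta\in\cD$, for every direction $\dot\delta\in\cS$. The derivatives are taken with $z$ fixed.
\end{definition}

\begin{lemma}\label{lem:lazy}
Let $\Phi_t$ be $K$-admissible potentials, where $\Phi_t$ is known at time $t$. Suppose that $\Phi_{\min}(\delta)=\min_z\Phi_t(z,\delta)$ is one fixed function, and that $U_t\le U_{t-1}+\xi_t$ on $\cD$ for all $z$. Let $z_0$ minimize $\Phi_0(\cdot,\delta_0)$, and let $z_t$ attain $U_t(z_{t-1},\delta_t)$. Then
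\[
\sum_t\E\|z_t-z_{t-1}\|\le2KM+\sum_t\E\,\xi_t .
\]
\end{lemma}
\begin{proof}
We claim that each $U(z,\cdot)$ is concave and $K$-Lipschitz on $\cD$. Restrict it to a segment with parameter $s\in[0,1]$. At every point it is touched from above by $\Phi(z',\cdot)$, for a $z'$ that is balanced there. Suppose that $U$ goes below its chord. Then, for small $\varepsilon>0$, the function $U-\text{chord}+\varepsilon s(1-s)$ has an interior minimum. At that point $\ddot\Phi\ge2\varepsilon$, a contradiction. So $U$ is concave. Wherever it is differentiable its derivative equals $\dot\Phi$, which gives the Lipschitz bound. The infimum $\Phi_{\min}=\inf_zU(z,\cdot)$ inherits both properties.

Since $\E_{t-1}\delta_t=\E_{t-1}\rho_t$, Jensen's inequality gives
\begin{align*}
\E_{t-1}\big[\|z_t-z_{t-1}\|+\Phi_t(z_t,\delta_t)-\xi_t\big]
&\le U_{t-1}(z_{t-1},\E_{t-1}\rho_t)\\
&\le\Phi_{t-1}(z_{t-1},\delta_{t-1})+K\,\E_{t-1}\dn{\rho_t-\rho_{t-1}} .
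\end{align*}
Sum over $t$. The initial potential is $\Phi_{\min}(\rho_0)$. The expected final potential is at least $\E\Phi_{\min}(\delta_N)\ge\E\Phi_{\min}(\rho_N)\ge\Phi_{\min}(\rho_0)-KM$.
\end{proof}

\begin{lemma}\label{lem:reset}
The expected number of resets in Algorithm~\ref{alg:one} is $O(M)$.
\end{lemma}
\begin{proof}
For positive $\cO\times\cO$ matrices $q$, with the entrywise $\ell_1$ norm, consider
\[
\Phi(q,\delta)=1000\sum_{u,c}\Big(q\ln\frac q{Q_*}-q+Q_*\Big)+C_0L\,H\big(\delta/(2^{10}L)\big).
\]
A pair is balanced exactly when $|\ln(q/Q_*)|\le1/1000$ entrywise, and lazy minimization clips $q$ to this range. Since $\sum Q_*=m$ is constant, the first term has derivatives $-1000\sum qh$ and $-1000\sum q\dot h$. At a balanced pair $q\le2Q_*$. By Lemma~\ref{lem:ker}(c), $\Phi$ is therefore $O(1)$-admissible for a large constant $C_0$. By Lemma~\ref{lem:lazy}, the clipped matrix moves by $O(M)$ in expectation.

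Each of its rows stays within $\ell_1$ distance $1/512$ of the corresponding row of $Q_*$. So row $c$ moves by at least $1/256$ between consecutive assignments to $y_c$.
\end{proof}

\begin{lemma}\label{lem:sep}
At a balanced pair of $\Phi_y$, the minimizer $g$ in $J(z-x,\delta)$ satisfies $|g_e|\le\eta_e$. After each iteration of Algorithm~\ref{alg:one},
\[
\delta(u,v)=0\ \Rightarrow\ |z_u-z_v|\le2^{1-L},\qquad\qquad
\delta(u,v)\ge R\ \Rightarrow\ |z_u-z_v|\ge2 .
\]
\end{lemma}
\begin{proof}
The gradient $r$ of $J$ in $w$ is the Lagrange multiplier of $Ag=w$. So
\begin{equation}\label{eq:g}
g_e=\frac{\eta_e}{W_e}\sum_u\varphi_e(u)r_u .
\end{equation}
Balance means that $|r_u|\le1$ for all $u$. Hence $|g_e|\le\eta_e$ and $|z_u-x_u|\le\sum_{i\ge-1}\eta_i=4$.

If $\delta(u,v)=0$, then $Q_i(u)=Q_i(v)$ for $i\le L$. Only links of level $L$ distinguish $z_u$ from $z_v$, and they contribute at most $\eta_L$ to each.

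Probability vectors satisfy $|\sqrt q-\sqrt{q'}|^2\le\|q-q'\|_1\le2|\sqrt q-\sqrt{q'}|$. Also $\sum_cQ_0(u,c)\delta(u,c)\le L+mLe^{-L}\le2L$. By Jensen's inequality and Lemma~\ref{lem:ker}(b),
\[
\big|x_u-40\sqrt{Q_*(u)}\big|\le40\Big(\sum_cQ_0(u,c)\Big(\frac1{128}+\frac{4\delta(u,c)}{2^{10}L}\Big)\Big)^{1/2}\le5 .
\]
The row $Q_*(u)$ has mass at most $me^{-L}\le1/4$ at distance $R/2$ or more from $u$. So $\delta(u,v)\ge R$ implies $\|Q_*(u)-Q_*(v)\|_1\ge1$. Then $|x_u-x_v|\ge20-10$ and $|z_u-z_v|\ge2$.
\end{proof}

We now prove that $\Phi_y$ is admissible. Fix $\delta\in\cD$ and a direction $\dot\delta$. Let $h_i,\sigma_i$ be the quantities of Lemma~\ref{lem:ker} for $Q_i$, and put
\[
F_i=\eta_i\sum_u\sigma_i(u)^2,\qquad F=\sum_{i=0}^LF_i,\qquad
Z_{ij}=\sum_{u,c,v}\frac{p_{ij}\dot\Delta^2}{\eta_j},\qquad Z=\sum_{0\le i<j\le L}Z_{ij}.
\]
Set $F_{-1}=F_{L+1}=0$. For $p=p_{ij}$ with $-1\le i<j\le L+1$, the product rule and Lemma~\ref{lem:ker}(c) give
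\begin{equation}\label{eq:prod}
\sum_{u,c,v}\Big(\frac{\dot p^2}{p}+|\ddot p|\Big)\lesssim\frac{L(F_i+F_j)}{\eta_j},\qquad
\sum_{u,c,v}|\dot p|\lesssim\frac{L\dn{\dot\delta}}{\eta_j}.
\end{equation}
Entries that vanish identically are omitted. The case $j=i+1$ covers the functions $\varphi_e$.

The next lemma bounds the energy needed to undo the motion of the bumps. Write $\cE(\psi)=\sum_eW_e|\nabla_e\psi|^2/\eta_e$.

\begin{lemma}\label{lem:energy}
If $|\hat g_e|\lesssim\eta_e$ for all links, then $\cE(\dot A\hat g)\lesssim LZ+L^3F$.
\end{lemma}
\begin{proof}
In each term $\varphi_e(u)|\psi_{c'}-\psi_c|^2$, insert $\psi_u$ between the two values. This gives
\[
\cE(\psi)\lesssim\sum_u|\psi_u|^2+\sum_{j=0}^L\cE_j(\psi),\qquad
\cE_j(\psi)=\sum_{u,v}\frac{Q_j(u,v)|\psi_u-\psi_v|^2}{\eta_j}.
\]
By the product rule $\dot A\hat g=\sum_{i=0}^Lf_i$, where $f_i(u)=\sum_c\dot Q_i(u,c)G_i(u,c)$ and
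\[
G_i(u,c)=\sum_{c'}Q_{i+1}(u,c')\,\hat g_{(i,c,c')}+\sum_{c'}Q_{i-1}(u,c')\,\hat g_{(i-1,c',c)} .
\]
We have $|G_i|\lesssim\eta_i$. So $|f_i(u)|\lesssim\eta_i\sigma_i(u)$ and $\sum_u|f_i(u)|^2\lesssim\eta_iF_i$. The row and column sums of $Q_j$ are bounded, so
\[
\sum_u|f_i(u)|^2+\sum_{j\le i}\cE_j(f_i)\lesssim\sum_{j\le i}\frac{\eta_i}{\eta_j}F_i\lesssim F_i .
\]

For $j>i$ we use the smoothness of $f_i$. Here $i<L$, so Lemma~\ref{lem:ker}(b) gives $|G_i(u,c)-G_i(v,c)|\lesssim\delta(u,v)$. Fix $u,v$ and put
\[
q(c)=\min\big(Q_i(u,c),Q_i(v,c)\big),\quad
I_1=\frac{2\delta(u,v)}{\eta_i}\big(\sigma_i(u)+\sigma_i(v)\big),\quad
I_2=\frac1{\eta_i}\sum_cq(c)|\dot\Delta(u,c,v)| .
\]
By Lemma~\ref{lem:ker}(b), $Q_i(u,c)-q(c)\le(2\delta(u,v)/\eta_i)\,Q_i(u,c)$, and likewise for $v$. Hence the vector $\dot Q_i(u)-\dot Q_i(v)$ is within $\ell_1$ distance $I_1$ of the vector with entries $q(c)(h_i(u,c)-h_i(v,c))$.

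By~\eqref{eq:h}, $h_i(u,c)-h_i(v,c)=\gamma-\dot\Delta(u,c,v)/\eta_i$, where $\gamma$ does not depend on $c$. The entries of $\dot Q_i(u)-\dot Q_i(v)$ sum to zero, so $|\gamma|\sum_cq(c)\le I_1+I_2$. It follows that $\|\dot Q_i(u)-\dot Q_i(v)\|_1\le2I_1+2I_2$. Therefore
\[
|f_i(u)-f_i(v)|\lesssim\sum_cQ_i(u,c)|\dot\Delta(u,c,v)|+\delta(u,v)\big(\sigma_i(u)+\sigma_i(v)\big).
\]
Each row and column sum of $Q_j(u,v)\delta(u,v)^2$ is $O(L^2\eta_j^2)$. To see this, split the sum at distance $L\eta_j$ and use Lemma~\ref{lem:ker}(a). Squaring and summing now gives $\cE_j(f_i)\lesssim Z_{ij}+L^2(\eta_j/\eta_i)F_i$.

Thus $\cE(f_i)\lesssim\sum_{j>i}Z_{ij}+L^2F_i$. The lemma follows from $\cE(\sum_if_i)\le(L+1)\sum_i\cE(f_i)$.
\end{proof}

\begin{lemma}\label{lem:adm}
For suitable absolute constants $C_1,C_2$ and all unit vectors $y_c$, the potential $\Phi_y$ is $O(L^6)$-admissible.
\end{lemma}
\begin{proof}
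Since $J$ is positive definite and smooth in $\delta$, the minimum defining $U$ is attained and is continuous. Let $(z,\delta)$ be balanced, with $g$ and $r$ as in~\eqref{eq:g}.

\emph{The energy term.} Obtain $\hat g$ from $g$ by adding $40y_{c'}$ on each link $(-1,\bot,c')$. Then $|\hat g_e|\le21\eta_e$, and $x+Ag=A\hat g$ all along the line $\delta+s\dot\delta$. Put $f(s)=A(s)\hat g-z$, so $f(0)=0$. By~\eqref{eq:tel}, the coefficients $g-\nabla f(s)$ represent $z-x(s)$. Hence
\[
J\big(z-x(s),\delta+s\dot\delta\big)\le\sum_e\frac{W_e(s)\,|g_e-\nabla_ef(s)|^2}{2\eta_e},
\]
with equality at $s=0$. By~\eqref{eq:tel} and~\eqref{eq:g}, $\sum_e(W_e/\eta_e)\langle g_e,\nabla_e\psi\rangle=\sum_u\langle r_u,\psi_u\rangle$ for every $\psi$. Differentiating the upper bound therefore gives
\begin{align*}
\dot J&=\sum_e\frac{\dot W_e|g_e|^2}{2\eta_e}-\sum_u\langle r_u,\dot f_u\rangle,\\
\ddot J&\le\sum_e\frac{\ddot W_e|g_e|^2}{2\eta_e}-2\sum_e\frac{\dot W_e}{\eta_e}\langle g_e,\nabla_e\dot f\rangle+\cE(\dot f)-\sum_u\langle r_u,\ddot f_u\rangle .
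\end{align*}
By~\eqref{eq:prod}, $|\dot J|\lesssim\sum_{e,u}\eta_e|\dot\varphi_e(u)|\lesssim L^2\dn{\dot\delta}$. The cross term in $\ddot J$ is at most $\sum_e\eta_e\dot W_e^2/W_e+\cE(\dot f)$. By Cauchy--Schwarz, $\dot W_e^2/W_e\le\sum_u\dot\varphi_e(u)^2/\varphi_e(u)$. So~\eqref{eq:prod} gives $\ddot J\le2\cE(\dot f)+O(LF)$. Since $\dot f=\dot A\hat g$, Lemma~\ref{lem:energy} yields an absolute constant $C_1$ with
\begin{equation}\label{eq:J}
\ddot J\le C_1(LZ+L^3F).
\end{equation}

\emph{The term $\Theta$.} Write $p=p_{ij}$. Since $4|\dot p\Delta\dot\Delta|\le p\dot\Delta^2+4\dot p^2\Delta^2/p$,
\[
\ddot\Theta=\sum\frac{2p\dot\Delta^2+4\dot p\Delta\dot\Delta+\ddot p\Delta^2}{\eta_j}\ \ge\ Z-\sum\Big(\frac{4\dot p^2}p+|\ddot p|\Big)\frac{\Delta^2}{\eta_j}.
\]
The triangle inequality gives $|\Delta|\le\delta(u,v)$. Call a term \emph{near} if $\delta(u,v)\le2L\eta_j$, and \emph{far} otherwise. By~\eqref{eq:prod}, the near terms of the last sum total $O(L^3(F_i+F_j))$ for each pair $i<j$, and so $O(L^4F)$ overall.

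A far term has $Q_j(u,v)\,\delta(u,v)^2/\eta_j^2\le4L^2e^{-2L}$. With $B=\max|\dot\delta|$, Lemma~\ref{lem:ker}(d) gives $(\dot p/p)^2+|\ddot p/p|\lesssim m^3L^3B^2/\eta_j^2$. So the far terms total $O(m^5L^72^Le^{-2L}B^2)$. This is $O(B^2/(mL))$ because $m\le2^{L/10}$. Thus
\begin{equation}\label{eq:Theta}
\ddot\Theta\ge Z-O\big(L^4F+B^2/(mL)\big).
\end{equation}

Similarly, $|\dot\Theta|\le\sum(|\dot p|\Delta^2+2p|\Delta\dot\Delta|)/\eta_j$. For each pair $i<j$, the bounded row and column sums give $\sum p|\dot\Delta|\lesssim\dn{\dot\delta}$. Together with~\eqref{eq:prod}, this bounds the near terms for that pair by $O(L^3\dn{\dot\delta})$. The far terms total $O(m^3L^5e^{-2L}B)=O(\dn{\dot\delta})$. Hence $|\dot\Theta|\lesssim L^5\dn{\dot\delta}$.

\emph{The sum.} By Lemma~\ref{lem:ker}(c), $\eta_iH(\delta/\eta_i)$ has second derivative at most $-F_i$ and first derivative $O(\dn{\dot\delta})$. The multiples of $Z$ from~\eqref{eq:J} and~\eqref{eq:Theta} cancel, leaving
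\[
\ddot\Phi_y\le O\big(L^5F+B^2/m\big)-C_2\big(L^5F+B^2/m\big).
\]
This is nonpositive for a large constant $C_2$. The last term of $\Psi$ has first derivative $O(R\dn{\dot\delta})$. Adding all first derivatives gives $|\dot\Phi_y|\lesssim L^6\dn{\dot\delta}$.
\end{proof}

\begin{theorem}\label{thm:single}
In Algorithm~\ref{alg:one}, at every time $t$, objects with $\delta_t(u,v)=0$ have the same label, and objects with $\delta_t(u,v)\ge R$ have different labels. The expected total number of label changes is $O(L^8M)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:prox}, $|Y-Q^z|\le1/(4m)$ entrywise. So each row of $\omega$ has entries in $[0,1]$ and sum at least $1/4$, and the labels are defined almost surely.

Let $\delta_t(u,v)=0$. By Lemmas~\ref{lem:sep} and~\ref{lem:ker}(b), $|Q^z(u,c)-Q^z(v,c)|\le4L2^{-L}\le2\tau$ for every $c$. So rows $u$ and $v$ of $\omega$ are equal, and so are the labels. If $u$ has label $c$, then $e^{-L|z_u-z_c|}\ge Q^z(u,c)>1/(4m)$, so $|z_u-z_c|<1$. Two objects with the same label therefore have $|z_u-z_v|<2$, and Lemma~\ref{lem:sep} gives $\delta_t(u,v)<R$.

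The function $U$ for $\Phi_y$ depends on $y$ only through $z-x$, and it is $1$-Lipschitz in that argument. One reset changes $x$ by at most $160$ in the norm $\|\cdot\|$. By Lemmas~\ref{lem:lazy}, \ref{lem:reset} and~\ref{lem:adm}, the expected movement of $z$ is $O(L^6M)$.

A move from $z$ to $z'$ changes $\kappa$ by at most $L\|z-z'\|$ in the norm $\dn{\cdot}$. Integrating Lemma~\ref{lem:ker}(c), it changes $Q^z$ by $O(L^2\|z-z'\|)$ in entrywise $\ell_1$. By Lemma~\ref{lem:prox}, the same holds for $\omega$. The label of $u$ can change only if the first pair accepted under $\omega$ or $\omega'$ is not accepted under both. This has probability at most $4\|\omega(u)-\omega'(u)\|_1$.
\end{proof}

\subsection{Multiple Scales}
Fix a rule that assigns an offline schedule $X^*$ to every input sequence, and put
\[
M^*=\E\sum_t\sum_ud\big(X^*_{t-1}(u),X^*_t(u)\big).
\]
The scales are $\ell=0,\dots,\Lambda$, where $\Lambda=\lceil\log_2D\rceil$. For a placement $X$, let $d_X(u,v)=d(X(u),X(v))$ and define
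\[
\varepsilon_\ell=\frac{2^\ell}{3L},\qquad
Q^\ell=Q\big[(d_X/\varepsilon_\ell-1)_+\big],\qquad
\rho^\ell_X(u,v)=\|Q^\ell(u)-Q^\ell(v)\|_1 .
\]
At scale $\ell$ we run Algorithm~\ref{alg:one} with $\rho_t=100R\,\rho^\ell_{X^*_t}\in\cD$.

Each object $u$ also has an \emph{anchor} $a_u\in V$, which estimates $X^*_t(u)$, and a \emph{radius} $\lambda_u\ge0$, which measures the uncertainty of that estimate. Algorithm~\ref{alg:two} descends through the scales and stops when the leader of the current cluster is uncertain at that scale.

\begin{algorithm}[t]
\caption{\textsc{DistributionAware\_Scheduler}}\label{alg:two}
Sample, once, a uniform random order of $\cO$ and a uniform $\theta\in[1,2]$\;
Set $a_u\gets X_0(u)$ and $\lambda_u\gets0$ for all $u$\;
\For{$t=0,1,\dots,N$}{
Update the labels at every scale by Algorithm~\ref{alg:one}\;
\ForEach{object $u$}{
$a_u\gets\arg\min_{\nu\in V}\ \E_t\,d(X^*_t(u),\nu)+\frac14d(a_u,\nu)$\;
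$\lambda_u\gets\arg\min_{\lambda\ge0}\ 2\lambda+30\,\E_t\big(d(X^*_t(u),a_u)-\lambda\big)_++|\lambda-\lambda_u|$\;
$\chi_0(u)\gets1$, and $\chi_\ell(u)\gets\mathbf 1[\lambda_u\ge16\theta2^\ell]$ for $1\le\ell\le\Lambda$\;
}
\ForEach{object $u$}{
$K_\ell(u)\gets$ the objects whose labels agree with those of $u$ at all scales $\ge\ell$\;
$\lead_\ell(u)\gets$ the first member of the cluster $K_\ell(u)$ in the random order\;
$X_t(u)\gets$ the anchor of $\lead_\ell(u)$, for the largest $\ell$ with $\chi_\ell(\lead_\ell(u))=1$\;
}}
\end{algorithm}

\paragraph{Analysis.}
The first lemma is the reason that the number of scales does not enter the ratio.

\begin{lemma}\label{lem:scales}
If $d_X(u,v)=0$, then $\rho^\ell_X(u,v)=0$. If $d_X(u,v)\ge2^\ell$, then $\rho^\ell_X(u,v)\ge1$. For any two placements,
\[
\sum_\ell2^\ell\dn{\rho^\ell_X-\rho^\ell_{X'}}\lesssim L^4\sum_ud(X(u),X'(u)).
\]
\end{lemma}
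\begin{proof}
The first claim follows from Lemma~\ref{lem:ker}(b). The row $Q^\ell(u)$ has mass at most $me^{1-3L/2}\le1/4$ at distance $2^{\ell-1}$ or more from $u$. This gives the second claim.

Let $\mu_u=d(X(u),X'(u))$. Interpolate by the semimetrics $d_s=(1-s)d_X+sd_{X'}$, for which $|\dot d_s(u,c)|\le\mu_u+\mu_c$. Define $Q^\ell$ and the associated symmetric matrix $P^\ell$ from $d_s$. The norm $\dn{\rho^\ell_X-\rho^\ell_{X'}}$ is at most $\int_0^1\sum|\dot Q^\ell|\,ds$. By Lemma~\ref{lem:ker}(c), for all but finitely many $s$,
\[
2^\ell\sum|\dot Q^\ell|\lesssim L^2\sum_u\mu_u\sum_{c:\ d_s(u,c)>\varepsilon_\ell}P^\ell(u,c).
\]
It remains to show, for fixed $u$ and $s$, that the inner sums total $O(L^2)$ over all $\ell$.

Let $N_u(r)$ be the number of objects within $d_s$-distance $r$ of $u$. Each $v$ within distance $\varepsilon_\ell$ of $u$ has $Q^\ell(v,c)\ge e^{-2}Q^\ell(u,c)$. Columns sum to at most $2$, so $P^\ell(u,c)\lesssim1/N_u(\varepsilon_\ell)$. The objects $c$ with $\varepsilon_\ell<d_s(u,c)\le2^\ell$ thus contribute at most a constant times
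\[
\min\Big(1,\ \frac{N_u(2^\ell)}{N_u(\varepsilon_\ell)}-1\Big)\lesssim\ln\frac{N_u(2^\ell)}{N_u(2^\ell/(3L))}.
\]
These logarithms telescope to at most $\lceil\log_23L\rceil\ln m\lesssim L^2$. The remaining terms have $2^\ell<d_s(u,c)$. For fixed $c$ they total at most $\sum_{i\ge0}e^{1-3L2^i}\lesssim1/m$.
\end{proof}

Theorem~\ref{thm:single} and Lemma~\ref{lem:scales} have three consequences.
\begin{enumerate}
\item[(L1)] The objects of $S_t$ have the same label at every scale at time $t$, because $X^*_t$ always places them together. So Algorithm~\ref{alg:two} places them together as well.
\item[(L2)] If $u$ and $v$ have the same label at scale $\ell$, then $\Pr_t[d(X^*_t(u),X^*_t(v))\ge2^\ell]\le1/100$.
\item[(L3)] If a label change at scale $\ell$ has weight $2^\ell$, the expected total weight is $O(L^8\cdot R\cdot L^4M^*)=O(L^{14}M^*)$.
\end{enumerate}
At time $0$ all radii are zero, so every object stops at scale $0$. By (L2), its leader starts at the same node. The algorithm therefore reproduces the initial placement $X_0$.

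\begin{lemma}\label{lem:anchor}
The expected total movement of the anchors is at most $4M^*$, and that of the radii is at most $150M^*$. At every time $t$:
\begin{enumerate}
\item[(a)] if $\Pr_t[d(X^*_t(u),\nu)\le r]\ge3/4$, then $d(a_u,\nu)\le6r$;
\item[(b)] $\Pr_t[d(X^*_t(u),a_u)>\lambda_u]\le1/10$;
\item[(c)] $\Pr_t[d(X^*_t(u),a_u)\ge\lambda_u]\ge1/30$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonnegative potential $\sum_u\E\,d(X^*_t(u),a_u)$ starts at zero. Offline moves raise it by at most $M^*$ in total. Anchor updates lower it by at least a quarter of their expected length. This gives the first bound. The same argument applies to the potential $\sum_u\E[2\lambda_u+30(d(X^*_t(u),a_u)-\lambda_u)_+]$ and bounds the movement of the radii by $30(M^*+4M^*)$.

For (a), let $y=d(a_u,\nu)$. The choice of $a_u$ and the triangle inequality give
\[
\tfrac14y\ \ge\ \E_t\big[d(X^*_t(u),a_u)-d(X^*_t(u),\nu)\big]\ \ge\ \tfrac34(y-2r)-\tfrac14y
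\]
whenever $y\ge r$. So $y\le6r$. The right derivative of the objective at $\lambda_u$ is nonnegative, which gives (b). If $\lambda_u>0$, the left derivative is nonpositive, which gives (c). If $\lambda_u=0$, then (c) is trivial.
\end{proof}

\begin{lemma}\label{lem:move}
The expected total distance traveled by objects in Algorithm~\ref{alg:two} is $O(L^{14}M^*)$.
\end{lemma}
\begin{proof}
Suppose that $\chi_{\ell+1}(c)=0$, so $\lambda_c<32\cdot2^{\ell+1}$. Let $v\in K_{\ell+1}(c)$. By (L2) and Lemma~\ref{lem:anchor}(b), $X^*_t(v)$ is within $33\cdot2^{\ell+1}$ of $a_c$ with conditional probability at least $3/4$. Lemma~\ref{lem:anchor}(a) gives
\begin{equation}\label{eq:close}
d(a_v,a_c)\le400\cdot2^\ell .
\end{equation}

Compare two consecutive times, and mark the later one with primes. Say that $u$ is \emph{disturbed} at scale $\ell$ if its leader at that scale changes, or if the bit $\chi_\ell$ of its old leader changes. We claim that
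\begin{equation}\label{eq:disp}
d(X(u),X'(u))\le800\sum_\ell2^\ell\,\mathbf 1[u\text{ is disturbed at }\ell]+\max_\ell d\big(a_{\lead_\ell(u)},a'_{\lead_\ell(u)}\big).
\end{equation}
If $u$ is undisturbed at its old stopping scale and above, it follows the same leader at both times, and~\eqref{eq:disp} holds. Otherwise, let $\ell$ be the highest disturbed scale. At neither time does $u$ stop above $\ell$. If $\ell=\Lambda$, the displacement is at most $D\le2^\Lambda$. If $\ell<\Lambda$, apply~\eqref{eq:close} at both times to the common leader $c$ at scale $\ell+1$. This proves the claim.

Now sum~\eqref{eq:disp} over $u$. Average over the random order, which is independent of the labels, anchors and bits. There are three contributions.

\emph{Changes of leader.} Let $B_\ell$ be the set of objects whose label changes at some scale $\ge\ell$. Two sets $K,K'$ have different first members with probability $|K\triangle K'|/|K\cup K'|$. Pair the old and new clusters that have the same labels at scales $\ge\ell$. Their symmetric differences have total size at most $2|B_\ell|$, and each $u\notin B_\ell$ lies in both clusters of one pair. So in expectation at most $3|B_\ell|$ objects change leader at scale $\ell$. By (L3), the expectation of $\sum_\ell2^\ell|B_\ell|$, summed over time, is $O(L^{14}M^*)$.

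\emph{Changes of bits.} At each scale, an object is the leader of one object in expectation. Averaging over $\theta$ gives $\sum_\ell2^\ell\Pr[\chi_\ell(c)\ne\chi'_\ell(c)]\le|\lambda_c-\lambda'_c|/16$. By Lemma~\ref{lem:anchor}, the total is $O(M^*)$.

\emph{Moves of anchors.} Fix $c$, and list the objects in the order in which they join its cluster as the scale grows. The $i$-th of them has $c$ as a leader at some scale with probability at most $1/i$. So the last term of~\eqref{eq:disp} contributes at most $(1+\ln m)\sum_cd(a_c,a'_c)$. The total is $O(LM^*)$.
\end{proof}

\begin{lemma}\label{lem:tx}
If $S_t\ne\emptyset$, then $d(\nu_t,X_t(S_t))\le1200\,\E_t\,d(\nu_t,X^*_t(S_t))$.
\end{lemma}
\begin{proof}
Let $y=\E_t\,d(\nu_t,X^*_t(S_t))$. Suppose that the objects of $S_t$ stop at scale $\ell$ with leader $c$. Put $r=100y$ if $\ell=0$, and $r=100y+2^\ell$ otherwise. By Markov's inequality and (L2), $\Pr_t[d(X^*_t(c),\nu_t)>r]\le1/50$. For $\ell=0$ this uses the fact that distances below $1$ are zero. Lemma~\ref{lem:anchor}(a) gives $d(a_c,\nu_t)\le6r$, which settles the case $\ell=0$.

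For $\ell\ge1$ we get $\Pr_t[d(X^*_t(c),a_c)>7r]\le1/50$. Then Lemma~\ref{lem:anchor}(c) gives $16\cdot2^\ell\le\lambda_c\le7r$. Hence $2^\ell\le100y$ and $6r\le1200y$.
\end{proof}

Property (L1) and Lemmas~\ref{lem:move} and~\ref{lem:tx} give the following theorem.

\begin{theorem}\label{thm:aware}
For every distribution on sequences of length $N$ and every rule $X^*$, Algorithm~\ref{alg:two} produces a schedule online, with
\[
\E\,C(X)\le O(L^{14})\,\E\,C_{\rm obj}(X^*)+1200\,\E\,C_{\rm tx}(X^*).
\]
\end{theorem}

\section{Fully Online Scheduling}\label{sec:online}
The scheduler now knows neither an input distribution nor the length of the input.

\subsection{Upper Bound}
\begin{theorem}\label{thm:main}
For every finite network, every initial placement of $m\ge2$ objects, and all $\alpha,\beta>0$, there is a randomized online scheduler with the following property. For every fixed finite sequence of transactions and every schedule $X^*$ that executes it in order,
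\[
\E\,C(X)\le O(\log^{14}m)\,C_{\rm obj}(X^*)+1200\,C_{\rm tx}(X^*).
\]
The hidden constant is absolute. In particular, the scheduler is $O(\log^{14}m)$-competitive.
\end{theorem}
\begin{proof}
Use the constant from Theorem~\ref{thm:aware}. For a sequence $\mathcal T$, let $B(\mathcal T)$ be the minimum of the right side over all schedules, and let the rule $X^*$ choose a minimizer. Fix $N$. Consider the zero-sum game in which one player chooses a sequence of length $N$, the other chooses a deterministic online scheduler, and the payoff is $C(X)-B(\mathcal T)$. Both strategy sets are finite.

By Theorem~\ref{thm:aware}, every distribution on sequences has a reply with nonpositive expected payoff. By the minimax theorem, one randomized scheduler has $\E\,C(X)\le B(\mathcal T)$ for every sequence of length $N$. Padding with empty transactions extends this to all shorter sequences.

A randomized online scheduler is described by the probability of each finite sequence of placements on each input of the same length. These are countably many numbers in $[0,1]$. Let $N\to\infty$ along a subsequence on which all of them converge. The conditions that make them an online scheduler, and the cost bound for each fixed input, are finite linear constraints. They pass to the limit.
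\end{proof}

By the triangle inequality, an object may postpone its moves until a transaction uses it. So the same bound holds for a scheduler that moves only the objects of the current transaction.

\subsection{Lower Bounds}
In the \emph{evader problem} on the path $\{1,\dots,m-1\}$, each request names a point at which the evader may not stand, and the evader pays the distance it moves. This is the $(m-2)$-server problem on $m-1$ points. Bubeck, Coester and Rabani~\cite{BCR23} proved that the randomized competitive ratio of the $j$-server problem is $\Omega(\log j)$ on every metric with more than $j$ points. So the evader problem has ratio $\Omega(\log m)$.

\begin{theorem}\label{thm:lower}
Consider two nodes $0,1$ joined by a unit edge, and $m\ge3$ objects. Object $1$ starts at node $0$, and the others start at node $1$. Transactions use at most two objects.
\begin{enumerate}
\item[(a)] If $\alpha\ge m\beta$, every deterministic scheduler has competitive ratio at least $(m-1)/3$.
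\item[(b)] If a $c$-competitive randomized scheduler exists for all $\alpha>\beta>0$, then $c=\Omega(\log m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathrm{meet}(i)$ be a transaction on objects $i$ and $i+1$, issued at node $0$. The \emph{left pin} consists of $\lceil\alpha/\beta\rceil$ transactions on object $1$, issued at node $0$. The \emph{right pin} is the same for object $m$ and node $1$. A pin costs at least $\alpha$ if its object starts at the wrong node. For $1\le p<m$, let $Y_p$ place objects $1,\dots,p$ at node $0$ and the rest at node $1$.

(a) In each round, issue a pin whose object is at the wrong node, if there is one. Otherwise some objects $i$ and $i+1$ are apart, and we issue $\mathrm{meet}(i)$. Over $N$ rounds the scheduler pays at least $\alpha N$.

For each $p$, an offline schedule can move to $Y_p$ and stay there, except that it pays $2\alpha$ for each $\mathrm{meet}(p)$. It pays at most $\beta$ for any other meeting and nothing for pins. The average cost of these schedules is at most $\alpha m+N(2\alpha/(m-1)+\beta)$. Letting $N\to\infty$ proves (a).

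(b) Translate an evader request $i$ into $\mathrm{meet}(i)$ followed by both pins. An offline evader that serves $N$ requests with cost $W$ gives a schedule of cost at most $\alpha W+\beta N$, through the placements $Y_p$.

An online scheduler gives an online evader that starts at $1$. Suppose that the evader's position $p$ is requested. The scheduler brings objects $p$ and $p+1$ to one node. The evader steps to $p+1$ if that node is $0$, and to $p-1$ otherwise. This lowers the Hamming distance between $Y_p$ and the scheduler's placement by one.

If that step would leave the path, the evader steps the other way, and the Hamming distance rises by at most one. In this case one of the two following pins costs at least $\alpha$. Each object move also raises the Hamming distance by at most one. So the evader takes at most $3C(X)/\alpha$ steps, and its expected cost is at most $3c(W+N\beta/\alpha)$. Let $\beta/\alpha\to0$ and take a limit as in Theorem~\ref{thm:main}. This gives a $3c$-competitive evader, so $c=\Omega(\log m)$.
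\end{proof}

\section{Conclusions}\label{sec:conc}
For transactions on $m$ objects of equal size, executed in arrival order, the worst-case randomized competitive ratio of dual-flow scheduling lies between $\Omega(\log m)$ and $O(\log^{14}m)$. The upper bound holds on every network and for transactions of any size. The correct exponent remains open. It is also open whether a polylogarithmic ratio independent of the network can be achieved in polynomial time, by a distributed protocol that pays for its control messages, or for objects of arbitrary sizes.

\end{document}
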